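\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{\texttt{FedCUT}: Metric Entropy Determines the Communication Cost of Federated Convex Optimization via Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear sketches shorten each round of Federated Learning, in both directions. We determine how much they can shorten the whole training run, for smooth convex objectives and every symmetric convex model class $K\subset\R^d$. Let $H(\delta)$ be the Euclidean metric entropy of $K$, and let $\rho=\sqrt{\epsilon/L}$ for accuracy $\epsilon$ and smoothness $L$. If $K$ contains a nearly optimal model, the number of sketched scalars that each device must exchange is
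\[
\sup_{\delta\ge\rho}\;H(\delta)\,\min\{H(\delta),\,\delta/\rho\},
\]
up to polylogarithmic factors and a constant rescaling of $\rho$. A new algorithm, \texttt{FedCUT}, attains this bound under arbitrary heterogeneity with a server that only adds. The lower bound covers all randomized adaptive linear measurements. When $H(\delta)\asymp\delta^{-\gamma}$, there is a phase transition at $\gamma=1$: for $\gamma\ge1$, training takes essentially no more communication than downloading the trained model.
\end{abstract}

\section{Introduction}

In Federated Learning, many devices fit one model while their data stay where they were collected~\cite{mcmahan}. Three difficulties shape the design of algorithms. The first is \emph{communication}, since the model dimension $d$ is large and links are slow in both directions. The second is \emph{heterogeneity}, since local objectives may have little in common. The third is \emph{privacy}, which favors protocols in which the server learns only sums of messages~\cite{bonawitz}.

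Linear sketches are attractive on all three counts~\cite{ivkin,diffsketch,fetchsgd,fedsketch}. A sum of sketches is a sketch of the sum, so it is short and depends only on the global objective. Haddadpour, Karimi, Li and Li~\cite{fedsketch} built \texttt{FedSKETCH} on this property. Its server holds no model and only averages, and the devices do all the decoding. Their compressor \texttt{HEAPRIX} handles the heavy coordinates separately and sketches the rest without bias. Their aim was a \emph{total} communication cost with a much weaker dependence on $d$.

Short messages do not achieve this by themselves. A sketch of size $m$ inflates the variance by about $d/m$, and the extra rounds cancel the saving. Some structure is needed, because the devices must at least receive a description of the final model. The natural assumption is therefore that \emph{some good model is compressible}, meaning that it lies in a small class $K$ such as a ball of the $\ell_1$ norm, the nuclear norm or the total variation. This leads to a basic question. How much communication does training by sketches require, as a function of $K$?

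This paper answers the question for smooth convex objectives. The contributions are the following:
\begin{itemize}
\item One formula in the metric entropy of $K$ gives the total cost for every symmetric convex $K$ and every accuracy (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Gradients need not have heavy hitters, and Hessians need not have decaying spectra.
\item We introduce \texttt{SketchCUT}, a cutting-plane method that sees its cuts only through sketches. It replaces the heavy coordinates of \texttt{HEAPRIX} by a \emph{heavy subspace}, which it learns from the geometry of $K$ during the run. Combining it with block gradient steps gives the optimal protocol \texttt{FedCUT}.
\item For $H(\delta)\asymp\delta^{-\gamma}$, the cost is $\widetilde\Theta((L/\epsilon)^{\gamma/2})$ if $\gamma\ge1$ and $\widetilde\Theta((L/\epsilon)^{\gamma/(1+\gamma)})$ if $\gamma\le1$. In the first regime \texttt{FedCUT} is nearly optimal among all protocols, linear or not. For models of bounded variation, $\widetilde O(\sqrt{L/\epsilon})$ scalars suffice for the entire run.
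\end{itemize}

\section{Related Work}

\noindent\textbf{Sketching for Federated Learning:}
Count sketches were applied to distributed SGD in~\cite{ivkin,diffsketch,fetchsgd,fedsketch}, and general linear sketches in~\cite{song}. Reductions in total communication have been obtained from assumptions on the objective, such as heavy hitters along the trajectory~\cite{fetchsgd} or a Hessian of small trace~\cite{core}.

\vspace{0.1in}\noindent\textbf{Optimization from Partial Gradient Information:}
For the Euclidean unit ball, $O(d/\rho)$ directional derivatives suffice~\cite{ns}, and cutting planes use $\widetilde O(d^2)$ scalars~\cite{tl}. The closest upper bound is due to Dvurechensky, Gorbunov and Gasnikov~\cite{dgg}, who obtain $\widetilde O(\min\{\rho^{-2},\sqrt d/\rho\})$ for the $\ell_1$ ball. For full gradients of Lipschitz functions, Bullins et al.~\cite{bullins} recently showed that a smaller feasible set improves the optimal rate.

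\vspace{0.1in}\noindent\textbf{Lower Bounds:}
Braverman et al.~\cite{bhsw} used Wishart matrices for gradient queries, and Kerger~\cite{kerger} proved a nearly quadratic bound for exact function values. Dorn et al.~\cite{dorn} treat function values by bounding the operator norm of the posterior mean of an inverse Wishart matrix. Lemma~\ref{lem:wishart} is a bound of that kind for arbitrary linear functionals, and it uses the same divergence identity. We prove it for completeness and claim no novelty for the Euclidean ball. The new part of our lower bound is the passage to every class $K$.

\vspace{0.1in}\noindent\textbf{Techniques:}
Gaussian averages of support functions serve as potentials in online learning~\cite{alst} and in chasing nested bodies~\cite{bklls}. We also use centroid cuts~\cite{bv}, the view of acceleration as a choice between gradient and mirror progress~\cite{ao}, and the idea of adding an unbiased estimate of a residual~\cite{hr,fedsketch}. Lemma~\ref{lem:blocks} adapts the dimension-halving argument of Milman and Pisier~\cite{mp,pisier}. Its treatment of the convex hull of a net is in the spirit of Milman and Szarek~\cite{ms}.

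\vspace{0.1in}
Section~\ref{sec:setting} defines the model. Section~\ref{sec:compress} develops the compression tools and Section~\ref{sec:algos} the algorithms. Section~\ref{sec:analysis} states the main theorems, and Section~\ref{sec:examples} evaluates them on examples. The proofs of the lemmas and theorems are in the Appendix.

\vspace{0.1in}\noindent\textbf{Notation:}
We write $\B$ for the Euclidean unit ball, $P_W$ for the orthogonal projection onto $W$, and $Z$ for a standard Gaussian vector. A compact set $Q$ has support function $h_Q(y)=\max_{x\in Q}\ip xy$ and Gaussian width $w(Q)=\E h_Q(Z)$. A \emph{Gaussian sketch} of size $m$ is an $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries. The letters $C$ and $c$ denote positive absolute constants.

\section{Problem Setting}\label{sec:setting}

Device $j\in\{1,\dots,p\}$ holds a differentiable function $F_j$. For weights $q_j\ge0$ that sum to one, the goal is to minimize
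\[
f(x)=\sum_{j=1}^p q_jF_j(x),\qquad x\in\R^d .
\]

\begin{definition}[Sketching protocol]
A \emph{measurement} is a real linear functional $\mathcal L$. Device $j$ sends $\mathcal L(F_j)$, and the server broadcasts the weighted sum $\mathcal L(f)$. A \emph{sketching protocol} chooses each measurement, and finally an output $\hat x\in\R^d$, as a measurable function of shared randomness and the earlier answers. Its \emph{cost} is the largest number of measurements it makes.
\end{definition}

Thus the cost counts the scalars that one device sends, and also those that it receives. Function values and entries of sketched gradients are measurements. So is an entry of a sketch of a linear combination of past gradients.

The \emph{model class} is a known compact convex set $K=-K\subset D\B$. Its metric entropy $H(\delta)$ is the base-two logarithm of the least number of closed Euclidean balls of radius $\delta$ that cover $K$. By convexity, the centers can be taken in $K$. Define
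\begin{equation}\label{eq:phi}
\Phi(K,\rho)=1+\sup_{\delta\ge\rho}H(\delta)\min\{H(\delta),\delta/\rho\}.
\end{equation}
For smoothness $L$ and accuracy $\epsilon$, put $\rho=\sqrt{\epsilon/L}$, and enlarge $D$ so that $D\ge\rho$. Let
\[
\ell=\lceil C_1\log(2+d+D/\rho)\rceil ,
\]
where $C_1$ is a sufficiently large absolute constant. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide fixed powers of $\ell$. Replacing $f(x)$ by $f(\rho x)/\epsilon$ and $K$ by $K/\rho$ gives $L=\epsilon=\rho=1$. We use this normalization in Sections~\ref{sec:compress} and~\ref{sec:algos} and in the Appendix.

\section{The Model Class as a Source of Compression}\label{sec:compress}

\subsection{Block Decomposition}

For a symmetric compact convex set $Q$, let
\[
r_n(Q)=\max_{\dim E=n}\ \min_{y\in E,\ \|y\|=1}h_Q(y).
\]
This is the largest radius of a centered ball inside an $n$-dimensional orthogonal projection of $Q$. Below, $C_0\ge1$ is the absolute constant of Lemma~\ref{lem:ball}.

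\begin{definition}[Budget]
A number $B\ge1$ is a \emph{budget for $K$ at scale} $\tau\in[1/4,4]$ if $H(\tau)\le B$ and $r_n(K)\le C_0B/n$ for all integers $n\le d$ with $\sqrt B<n\le B$.
\end{definition}

\begin{lemma}[Blocks]\label{lem:blocks}
Let $B$ be a budget at scale $\tau$. There are a symmetric compact convex set $K'\subset K$ with $K\subset K'+\tau\B$ and an orthogonal decomposition $\R^d=V_0\oplus\dots\oplus V_J$, with $J\le\ell$, such that the following holds. Writing $n_i=\dim V_i$ and $P_i=P_{V_i}$, we have $n_0\le4\sqrt B$ and, for $i\ge1$,
\[
n_i>2\sqrt B,\qquad n_0+\dots+n_i\le2n_i,\qquad w(P_iK')\le\frac{C\ell^2B}{\sqrt{\min\{n_i,B\}}}.
\]
\end{lemma}

Both main theorems use this lemma. The block $V_0$ has low dimension but may be very wide. The other blocks have controlled Gaussian width, although they need not resemble Euclidean balls.

\subsection{Unbiased Sketching Outside a Heavy Subspace}

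\begin{definition}[Instance]
An \emph{instance} $(Q,W_0,k,R)$ consists of a compact convex set $Q\subset R\B$, a subspace $W_0$ and an integer $k$, with $1\le k,R\le e^\ell$ and
\[
\dim W_0\le k,\qquad w(P_{W_0^\perp}Q)\le k .
\]
We set $T=\ell^4k$ and $m=\ell T$.
\end{definition}

For a subspace $W\supset W_0$, define the convex function
\[
\psi_W(\theta)=\E\,h_Q(\theta+P_{W^\perp}Z).
\]
Its subgradients lie in $Q$, because $\psi_W(\theta+x)\le\psi_W(\theta)+h_Q(x)$. A unit vector $e\perp W$ is \emph{heavy} at $\theta$ if
\[
\psi_{W+\R e}(\theta)\le\psi_W(\theta)-\ell^2 .
\]
Testing for a heavy direction needs no communication. When there is none, a sketch is nearly as good as the vector it encodes.

\begin{lemma}[Sketching without heavy directions]\label{lem:heavy}
Suppose that no direction is heavy at $\theta$. Let $u\in\partial\psi_W(\theta)$, and let $v\perp W$ satisfy $\|v\|\le2\ell^{-2}$. For a Gaussian sketch $S'$ of size $m$, put $\hat v=P_{W^\perp}S'^{\top}S'v$. Then $\E\hat v=v$ and
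\[
\E\,\psi_W(\theta+\hat v)\le\psi_W(\theta)+\ip uv+C\ell^3\|v\|^2 .
\]
\end{lemma}

\section{Algorithms}\label{sec:algos}

\subsection{Cutting Planes from Sketches}

Fix an instance and an unknown target $u^*\in Q$. An oracle answers a query $z$ by creating a vector $a$, which the algorithm can access only through linear measurements. The answer is \emph{valid} if
\begin{equation}\label{eq:valid}
\|a\|\le1\qquad\text{and}\qquad\ip a{z-u^*}\ge2\ell^3 .
\end{equation}
The algorithm aims to force an invalid answer. In our application, this will mean that the objective has decreased.

A sketch of size $\widetilde O(k)$ is too noisy to impose a cut as a hard constraint, since the noisy cut may exclude $u^*$. Instead, \texttt{SketchCUT} keeps weights $\lambda\in\R^t$ on the cuts $(a_s,b_s)_{s\le t}$ and sketches each \emph{change} in their weighted sum. To choose the weights it fixes one Gaussian sketch $S$ of size $m$ and considers the Gaussian vector $\xi\in\R^t$ with
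\[
\xi_s=\ell^2\ip{Sa_s}{\zeta}+\ell R\ip{P_Wa_s}{\omega}+\chi_s .
\]
Here $X=(\zeta,\omega,\chi)$ is standard Gaussian in $\R^m\times\R^d\times\R^t$ and is only a variable of integration. The covariance $\Gamma\succ0$ of $\xi$ is determined by the vectors $Sa_s$ and $P_Wa_s$. With inequalities read coordinatewise, define
\[
U(\beta)=-\log\Pr[\xi\le\beta],\qquad
\I(\lambda,\beta)=-\log\E\big[e^{-\ip\lambda{\beta-\xi}}\mathbf 1_{\xi\le\beta}\big].
\]
Let $\pi_{\lambda,\beta}$ be the law of $X$ reweighted in proportion to $e^{\ip\lambda\xi}\mathbf 1_{\xi\le\beta}$. When there are no cuts, $\I=0$ and $\pi_{\lambda,\beta}$ is standard Gaussian.

\begin{algorithm}[H]
\caption{\texttt{SketchCUT}$(Q,W_0,k,R)$}\label{alg:cut}
\begin{algorithmic}[1]
\State Draw $S$. Start with no cuts and with $W=W_0$, $\theta=0$, $\alpha=0$.
\For{$T$ moves}
\If{some direction $e$ is heavy at $\theta$}
\State Set $W\gets W+\R e$ and measure $\ip{a_s}e$ for all $s$.
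\Else
\State Pick $u\in\partial\psi_W(\theta)$. Measure $\beta_s=b_s-\ip{a_s}u$ for all $s$. Set $G=\I(\lambda,\beta)-\alpha$.
\If{$G<1/3$}
\State Query $z=u+\ell R\,P_W\bar\omega$, where $\bar\omega$ is the mean of $\omega$ under $\pi_{\lambda,\beta}$.
\State For the answer $a$, measure $Sa$, $P_Wa$ and $\ip au$. Stop if $\|Sa\|>2$.
\State Append the cut $(a,\ip az-\ell^3)$ with weight $0$. Recompute $\beta$, $\Gamma$, $U$ and $G$.
\EndIf
\State Set $\Delta=\frac1{3G}\big(-\nabla U(\beta-\Gamma\lambda)-\lambda\big)$, then $\lambda\gets\lambda+\Delta$ and $\alpha\gets\alpha+\ip\Delta\beta+\frac13$.\label{line:update}
\State Let $v=-P_{W^\perp}\sum_s\Delta_sa_s$. Measure $S'v$ for a fresh Gaussian sketch $S'$ of size $m$.
\State Set $\theta\gets\theta+P_{W^\perp}S'^{\top}S'v$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Guarantee of \texttt{SketchCUT}]\label{lem:cut}
Algorithm~\ref{alg:cut} makes $O(\ell^9k^2)$ measurements, and its queries have norm at most $2\ell R$. Suppose that each answer depends only on the queries, answers and measured values so far, and on independent randomness. Then the probability that all answers are valid is at most $\ell^{-2}$.
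\end{lemma}

\subsection{The Federated Algorithm}

The number $B=\Phi(K,1/4)$ is a budget at scale $1/4$, as shown in Appendix~\ref{app:main}. Take the corresponding blocks from Lemma~\ref{lem:blocks}. Call $V_i$ a \emph{middle block} if $i\ge1$ and $n_i\le B$. Put $\mu_i=\sqrt{n_i/B}$ for middle blocks and $\mu_i=1$ for the others. Define
\begin{equation}\label{eq:instance}
M=\sum_i\mu_iP_i,\quad Q=10\ell^4MK',\quad W_0=V_0,\quad k=\lceil\ell^8\sqrt B\,\rceil,\quad R=10\ell^4D .
\end{equation}
This is an instance. Indeed, $\mu_iw(P_iK')\le C\ell^2\sqrt B$ for $i\ge1$, and $B\le1+d^2\log_2^2(1+8D)$.

The algorithm rests on a dichotomy. If the gradient is large on a middle block, then measuring that block and taking a step pays for itself. Otherwise the rescaled gradient is short enough to give a valid cut.

A \emph{line search from $y$ toward $x$} uses $\phi(s)=f(y+s(x-y))$. It takes $s=0$ if $\phi'(0)\ge0$, and otherwise $s=1$ if $\phi'(1)\le0$. In the remaining case it finds $s\in[0,1]$ with $-0.1\le\phi'(s)\le0$ by bisection. It then moves $y$ to $y+s(x-y)$.

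\begin{algorithm}[H]
\caption{One stage of \texttt{FedCUT}, for a function $f$ and a starting point $y$}\label{alg:stage}
\begin{algorithmic}[1]
\State Run \texttt{SketchCUT} on the instance~\eqref{eq:instance}, answering each query $z$ as follows.
\Loop
\State Do a line search from $y$ toward $x=M^{-1}z/(10\ell^4)$. Let $g=\nabla f(y)$.
\State For each middle block, estimate $\|P_ig\|^2$ with a fresh Gaussian sketch of size $\ell^2$.
\State If some estimate exceeds $2\mu_i^2$, measure that $P_ig$ and set $y\gets y-P_ig$.
\State Otherwise answer $a=M^{-1}g/\ell$ and leave the loop.
\EndLoop
\State When \texttt{SketchCUT} ends, return $y$.
\end{algorithmic}
\end{algorithm}

\texttt{FedCUT} starts from $y=0$. Let $i_0$ be the least integer with $0.95^{-i_0}\ge2D^2$. For $i=i_0,\dots,0$, it sets $s=0.95^{-i/2}$, runs one stage on $x\mapsto f(sx)/s^2$ from $y/s$, and multiplies the result by $s$ to obtain the new $y$. It aborts if it exceeds the bounds in Theorem~\ref{thm:upper}. Every device runs this same code on the broadcast values. The vectors $a_s$ are never assembled, since each device stores only its own gradients.

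\section{Convergence Analysis}\label{sec:analysis}

\subsection{Common Assumptions}

\begin{assumption}[Convexity and smoothness]\label{as:smooth}
The global objective $f$ is convex, its gradient is $L$-Lipschitz, and $f^*=\inf f>-\infty$.
\end{assumption}

\begin{assumption}[A good model lies in the class]\label{as:class}
$\min_{x\in K}f(x)\le f^*+\epsilon/4$.
\end{assumption}

The local functions need not be convex or similar to one another. Let $\Cost(K,\rho)$ be the least cost of a sketching protocol that achieves $f(\hat x)\le f^*+\epsilon$ with probability at least $2/3$ for every $f$ satisfying both assumptions.

\subsection{Convergence of \texttt{FedCUT}}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:smooth} and~\ref{as:class}, \texttt{FedCUT} returns $\hat x$ with $f(\hat x)\le f^*+\epsilon$ with probability at least $2/3$. With $\Phi=\Phi(K,\rho/4)$, it uses $\widetilde O(\sqrt\Phi)$ rounds of $\widetilde O(\sqrt\Phi)$ measurements each. In particular,
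\[
\Cost(K,\rho)\le\ell^{C}\,\Phi(K,\rho/4).
\]
It has an implementation with the same guarantee in which each transmitted scalar has $O(\ell+\log p)$ bits.
\end{theorem}

Local training extends the upper bound to nonsmooth losses and removes Assumption~\ref{as:class}.

\begin{corollary}[Nonsmooth losses]
Let each $F_j$ be convex and $L_0$-Lipschitz, not necessarily differentiable. With $\widetilde O(\Phi(K,\epsilon/(12L_0)))$ aggregated scalars, the devices find $x\in K$ such that $f(x)\le\min_Kf+5\epsilon/4$ with probability at least $2/3$.
\end{corollary}

\begin{proof}
Device $j$ replaces $F_j$ by the $L$-smooth Moreau envelope of $F_j+L_0\operatorname{dist}(\cdot,K)$, with $L=8L_0^2/\epsilon$. A gradient of the envelope is obtained from a local proximal problem. Each envelope lies below its function by at most $2L_0^2/L=\epsilon/4$. The function $f+L_0\operatorname{dist}(\cdot,K)$ has minimum $\min_Kf$, attained in $K$. So the weighted average of the envelopes satisfies both assumptions. Apply Theorem~\ref{thm:upper} and project the output onto $K$.
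\end{proof}

\subsection{Optimality for Every Model Class}

\begin{theorem}\label{thm:lower}
For every model class $K$ and every $\rho>0$,
\[
1+\Cost(K,\rho)\ge\ell^{-C}\,\Phi(K,8\rho).
\]
This holds even for quadratic objectives and exact real answers.
\end{theorem}

\begin{corollary}[Total communication cost]
Fix $\gamma>0$. Suppose that $K\subset\B$, that $\rho$ is small, and that $H(\delta)=\widetilde\Theta(\delta^{-\gamma})$ for $\rho/4\le\delta\le c$. Then
\[
\Cost(K,\rho)=
\begin{cases}
\widetilde\Theta(\rho^{-\gamma}),&\gamma\ge1,\\
\widetilde\Theta(\rho^{-2\gamma/(1+\gamma)}),&\gamma\le1.
\end{cases}
\]
For $\gamma\ge1$, the number of bits used by \texttt{FedCUT} is optimal, up to logarithmic factors, among all protocols whose output is determined by the broadcast bits and shared randomness.
\end{corollary}

\begin{proof}
Up to logarithmic factors, the supremum in~\eqref{eq:phi} is attained at $\delta\asymp\rho$ if $\gamma\ge1$, and at $\delta\asymp\rho^{1/(1+\gamma)}$ otherwise. For the last claim, take $f(x)=\frac L2\|x-x_0\|^2$, where $x_0$ ranges over a maximal subset of $K$ with pairwise distances above $3\rho$. A correct output identifies $x_0$. So at least $H(3\rho)-O(1)$ bits must be broadcast, even by a server that knows $f$.
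\end{proof}

\subsection{Comparison with Prior Methods}

\begin{table}[h]
\centering
\caption{Total scalars per device for smooth convex objectives and classes of radius one. Logarithmic factors are omitted.}
\begin{tabular}{lll}
\toprule
Reference&Model class&Total communication\\
\midrule
\texttt{FedSKETCHGATE}, as stated in~\cite{fedsketch}&Euclidean ball&$d/\rho^2$\\
Random directions~\cite{ns}, cutting planes~\cite{tl}&Euclidean ball&$\min\{d/\rho,\ d^2\}$\\
Dvurechensky et al.~\cite{dgg}&$\ell_1$ ball&$\min\{\rho^{-2},\ \sqrt d/\rho\}$\\
Theorems~\ref{thm:upper} and~\ref{thm:lower}&any symmetric convex $K$&$\Phi(K,\Theta(\rho))$, optimal\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Comparison with~\cite{fedsketch}.}
\texttt{FedCUT} uses the same server architecture. For $p$ identical participating devices, Theorem~2 of~\cite{fedsketch} states a convex bound of $\widetilde O((m+d/p)L/\epsilon)$ scalars per device. This gain in $p$ cannot hold. For noiseless losses $\frac L2\|x-x_0\|^2$, every averaged sketch of \texttt{FedSKETCH-PRIVIX} is affine in $x_0$ given the past, for any number of local steps. The proof of Lemma~\ref{lem:fano} then forces $\widetilde\Omega(d)$ scalars for every $p$. The analysis in~\cite{fedsketch} treats the decoding errors of different devices as independent, whereas decoding an average of sketches requires common hash functions.

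\vspace{0.1in}\noindent\textbf{Comparison with~\cite{dgg}.}
That work treats the $\ell_1$ and $\ell_2$ geometries, with separate accelerated and non-accelerated methods. Those methods are computationally efficient and tolerate stochastic gradients, which we do not claim for ours. Formula~\eqref{eq:phi} recovers both of their noiseless $\ell_1$ rates. For a general class, the cutting-plane, accelerated and non-accelerated regimes occur together at different scales. Theorem~\ref{thm:upper} shows that their costs add rather than multiply.

\section{Examples}\label{sec:examples}

Table~\ref{tab:examples} substitutes classical entropy estimates into~\eqref{eq:phi}. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, each entry in the last column is both an upper and a lower bound. For bounded variation, the total number of scalars is at most the usual \emph{iteration count} of accelerated gradient descent, up to logarithmic factors.

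\begin{table}[h]
\centering
\small
\caption{Optimal cost for $\delta,\rho\le c$, up to logarithmic factors. The last two rows assume $d\ge\rho^{-2}$ and fixed $s$.}\label{tab:examples}
\begin{tabular}{lll}
\toprule
Class $K$&$H(\delta)$&$\Cost(K,\rho)$\\
\midrule
$\|x\|_2\le1$&$d$&$\min\{d/\rho,\ d^2\}$\\
$\|x\|_1\le1$~\cite{schutt}&$\min\{\delta^{-2},d\}$&$\min\{\rho^{-2},\ \sqrt d/\rho,\ d^2\}$\\
$n\times n$ matrices of nuclear norm $\le1$~\cite{hpv}&$\min\{n\delta^{-2},n^2\}$&$\min\{n\rho^{-2},\ n^{3/2}/\rho,\ n^4\}$\\
$|x_1|+\sum_i|x_{i+1}-x_i|\le d^{-1/2}$~\cite{bs}&$\min\{\delta^{-1},d\}$&$\min\{\rho^{-1},\ d^2\}$\\
$\sum_ii^s|x_i|\le1$, $0<s\le1/2$~\cite{carl}&$\min\{\delta^{-2/(2s+1)},d\}$&$\rho^{-2/(2s+1)}$\\
$\sum_ii^s|x_i|\le1$, $s\ge1/2$~\cite{carl}&$\min\{\delta^{-2/(2s+1)},d\}$&$\rho^{-4/(2s+3)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The metric entropy of the model class determines the total communication of smooth convex training by linear sketches. The result concerns communication only. The powers of $\ell$ are large, all devices participate with exact local gradients, and the local computation is not claimed to be polynomial. The exact aggregates reveal nothing about how $f$ is split among devices, but this is not a differential privacy guarantee. When $\Phi$ is much larger than $H$, we do not settle whether nonlinear messages can do better.

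\newpage
\appendix
\noindent\textbf{\LARGE Appendix}

\paragraph{Notation.} We write $Q^\circ$ for the polar of $Q$, and $\|x\|_\Gamma^2=x^\top\Gamma x$. By Jensen's inequality, $\E h_Q$ of a centered Gaussian vector is monotone in its covariance. In particular, orthogonal projections do not increase $w$. We rely on the following standard results.

\begin{fact}[\cite{pisier}]\label{f:convex}
Let $Q\subset\R^n$ be compact and convex.
\begin{itemize}
\item[(a)] (Urysohn) $(\operatorname{vol}Q/\operatorname{vol}\B)^{1/n}\le Cw(Q)/\sqrt n$.
\item[(b)] (Sudakov) The entropy of $Q$ at scale $\delta$ is at most $Cw(Q)^2/\delta^2$.
\end{itemize}
If $Q$ is also symmetric with nonempty interior, then:
\begin{itemize}
\item[(c)] ($MM^*$ estimate) Some positive definite $A$ satisfies $w(AQ)\,w((AQ)^\circ)\le Cn\log(2n)$.
\item[(d)] (Low $M^*$ estimate) Some subspace $E$ of dimension $\lceil n/2\rceil$ satisfies $Q\cap E\subset Cn^{-1/2}w(Q)\B$.
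\end{itemize}
\end{fact}

\begin{fact}[\cite{lv}]\label{f:lc}
Marginals of log-concave functions are log-concave. A real random variable with a log-concave density is at most its mean with probability at most $1-1/e$. A log-concave density on $\R^t$ with identity covariance is bounded by $2^{8t}t^{t/2}$.
\end{fact}

\begin{fact}[\cite{ds}]\label{f:gauss}
For $m\ge n$, the singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt n+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$.
\end{fact}

\section{Results for the Model Class}

\begin{lemma}[Halving]\label{lem:halving}
Let $Q\subset\R^N$ be symmetric, compact and convex. Some subspace $V$ of dimension $\lceil N/2\rceil$ satisfies
\[
w(P_VQ)\le C\sqrt N\log(2N)\,r_{\lceil N/4\rceil}(Q).
\]
\end{lemma}

\begin{proof}
By passing to $Q+\eta\B$ and letting $\eta\to0$, we may assume that $Q$ has nonempty interior. Take $A$ from Fact~\ref{f:convex}(c), put $w^\circ=w((AQ)^\circ)$, and let $\sigma$ be the $\lceil N/2\rceil$-th smallest eigenvalue of $A$. Let $V$ and $V'$ be spanned by the top and the bottom $\lceil N/2\rceil$ eigenvectors, respectively. Since $A^2\succeq\sigma^2P_V$, we have $w(AQ)\ge\sigma w(P_VQ)$.

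Apply Fact~\ref{f:convex}(d) to $(AQ)^\circ\cap V'$. This gives a subspace $E\subset V'$ of dimension $\lceil N/4\rceil$ such that, for $y\in E$,
\[
h_Q(Ay)=h_{AQ}(y)\ge\frac{c\sqrt N}{w^\circ}\|y\|\ge\frac{c\sqrt N}{\sigma w^\circ}\|Ay\| .
\]
The subspace $AE$ therefore shows that
\[
r_{\lceil N/4\rceil}(Q)\ge\frac{c\sqrt N}{\sigma w^\circ}\ge\frac{c\,w(AQ)}{\sigma\sqrt N\log(2N)}\ge\frac{c\,w(P_VQ)}{\sqrt N\log(2N)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Let $\mathcal N\subset K$ be a symmetric $\tau$-net with at most $2^{B+1}$ points, and let $K'$ be its convex hull. We first show that
\begin{equation}\label{eq:tail}
r_n(K')\le C\ell\sqrt{B/n}\qquad\text{for }B<n\le d .
\end{equation}
Each midpoint of two net points lies in $K$, so it is a net point plus an error of norm at most $\tau$. Let $\mathcal E$ be the convex hull of these errors. There are at most $|\mathcal N|^2$ of them, so $w(\mathcal E)\le C\sqrt B$. By induction on $i$, every average of $2^i$ net points lies in $\mathcal N+i\mathcal E$. By random sampling, every point of $K'$ is within $D2^{-i/2}$ of such an average. Taking $i=\lceil\log_2(dD^2)\rceil$ gives
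\[
K'\subset\mathcal N+\mathcal E',\qquad\mathcal E'=i\mathcal E+d^{-1/2}\B,\qquad w(\mathcal E')\le C\ell\sqrt B .
\]
Project onto an $n$-dimensional subspace and compare volumes. Fact~\ref{f:convex}(a) yields $r_n(K')\le C|\mathcal N|^{1/n}w(\mathcal E')/\sqrt n$. Since $|\mathcal N|^{1/n}\le4$, this proves~\eqref{eq:tail}.

Now start from $E=\R^d$. While $N=\dim E>4\sqrt B$, apply Lemma~\ref{lem:halving} to $P_EK'$ inside $E$. Record the resulting $V$ as a block, and replace $E$ by the orthogonal complement of $V$ in $E$. Let $V_0$ be the final $E$, and number the blocks in reverse order of creation. The claims about $J$ and the dimensions follow from the construction.

A block created at dimension $N$ has width at most $C\ell\sqrt N\,r_n(K')$, where $n=\lceil N/4\rceil>\sqrt B$. If $n\le B$, the budget condition bounds this by $C\ell B/\sqrt N$. If $n>B$, then~\eqref{eq:tail} bounds it by $C\ell^2\sqrt B$. Either bound implies the claimed one.
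\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
Assume $v\ne0$. Write $v=re$ with $\|e\|=1$ and $r>0$, and let $W'=W+\R e$. The variable $Y=\|S'e\|^2$ has the law of $\chi_m^2/m$. By rotation invariance, $\hat v$ has the law of
\[
rYe+r\sqrt{Y/m}\;P_{W'^\perp}Z'
\]
for an independent standard Gaussian $Z'$. Hence $\E\hat v=v$.

Inside $\psi_W$, the second term multiplies the standard deviation of the noise on $W'^\perp$ by $\sqrt{1+r^2Y/m}\le1+r^2Y/(2m)$. Put $g(s)=\psi_W(\theta+se)$. Since $h_Q$ is sublinear and $w(P_{W'^\perp}Q)\le k\le m$,
\begin{equation}\label{eq:perp}
\E\psi_W(\theta+\hat v)\le\E g(rY)+r^2/2 .
\end{equation}

The function $\phi(s)=\psi_{W'}(\theta+se)$ is convex and $R$-Lipschitz, and $g(s)=\E\phi(s+z)$ for a standard normal $z$. So $g$ is smooth, $g'(0)=\ip ue$, and $g''(s)=\E[\phi'(s+z)z]\le R$ for all $s$.

We need a better bound near zero. Subtract from $\phi$ a supporting line at $0$ and call the result $\tilde\phi$. Then $0\le\tilde\phi(s)\le2R|s|$. Because $e$ is not heavy,
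\[
\E\tilde\phi(z)=\psi_W(\theta)-\psi_{W'}(\theta)\le\ell^2 .
\]
For $0\le s\le\ell^{-1/2}$, a Gaussian change of measure gives
\[
g''(s)=\E[\tilde\phi(s+z)(z^2-1)]\le\E[\tilde\phi(z)(z-s)^2e^{sz}] .
\]
The event $|z|\le3\sqrt\ell$ contributes at most $C\ell\,\E\tilde\phi(z)\le C\ell^3$. By Cauchy--Schwarz, its complement contributes at most $CRe^{-9\ell/4}\le C$. Thus $g''\le C\ell^3$ on $[0,\ell^{-1/2}]$.

If $Y\le2$, then $rY$ lies in this interval. Also $\E[Y^2\mathbf 1_{Y>2}]\le Ce^{-cm}$ and $m\ge\ell^5$. Taylor's formula gives
\[
\E g(rY)\le g(0)+\ip uv+Cr^2(\ell^3+Re^{-cm})\le g(0)+\ip uv+C\ell^3r^2 .
\]
Together with~\eqref{eq:perp}, this proves the lemma.
\end{proof}

\section{Results for the Algorithms}

\subsection{The certificate maintained by \texttt{SketchCUT}}

\begin{lemma}\label{lem:cert}
For arbitrary oracle answers, Algorithm~\ref{alg:cut} maintains
\begin{equation}\label{eq:inv}
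\I(\lambda,\beta)\ge\alpha\qquad\text{for all }\beta\in\R^t .
\end{equation}
Every query satisfies $\|z\|\le2\ell R$. In line~\ref{line:update} we have $G\ge1/3$ and $\|\Delta\|_\Gamma\le1$.
\end{lemma}

\begin{proof}
The invariant holds initially. We first derive two of its consequences, and then check each operation.

\emph{Consequences.} The function $U$ is finite and smooth because $\Gamma\succ0$, and it is convex by Fact~\ref{f:lc}. Completing the square gives
\begin{equation}\label{eq:square}
\I(\lambda,\beta)=U(\beta')+\ip\lambda{\beta'}+\tfrac12\|\lambda\|_\Gamma^2,\qquad\beta'=\beta-\Gamma\lambda .
\end{equation}
Fix the current $\beta$ and $G=\I(\lambda,\beta)-\alpha\ge0$. Define
\[
\varphi(x)=U(\beta'+x)-U(\beta')+\ip\lambda x,\qquad\Delta_0=-\nabla\varphi(0)=-\nabla U(\beta')-\lambda .
\]
By~\eqref{eq:inv} and by convexity, respectively, for all $x$,
\begin{equation}\label{eq:two}
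\varphi(x)\ge-G,\qquad\varphi(x)+\ip{\Delta_0}x\ge0 .
\end{equation}
Write $\xi=\Pi X$, so that $\Gamma=\Pi\Pi^\top$. Let $\pi=\pi_{\lambda,\beta}$ and $\bar X=\E_\pi X$. Under $\pi$, the vector $X-\Pi^\top\lambda$ is a standard Gaussian $X'$ conditioned on $\Pi X'\le\beta'$. Translating this Gaussian by a vector $h$ gives
\[
\varphi(\Pi h)=\tfrac12\|h\|^2-\log\E_\pi e^{-\ip hX}\le\tfrac12\|h\|^2+\ip h{\bar X}.
\]
Differentiating the equality at $h=0$ gives $\bar X=-\Pi^\top\Delta_0$. Taking $h=-\bar X$ in the inequality and using~\eqref{eq:two} gives
\begin{equation}\label{eq:mean}
\|\bar X\|^2=\|\Delta_0\|_\Gamma^2\le2G .
\end{equation}

\emph{Enlarging $W$.} This adds an independent Gaussian vector $\xi'$ to $\xi$. The new value of $e^{-\I(\lambda,\beta)}$ is the average of the old values $e^{-\I(\lambda,\beta-\xi')}$. It is therefore at most $e^{-\alpha}$.

\emph{Appending a cut.} A new constraint with weight zero can only increase $\I$, so~\eqref{eq:inv} persists. A query is made only when $G<1/3$. Then $\|\bar X\|\le1$ by~\eqref{eq:mean}, and so $\|z\|\le R+\ell R$. The new coordinate of $\beta$ is
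\[
\beta_{\rm new}=\ip a{z-u}-\ell^3=\ell R\ip{P_Wa}{\bar\omega}-\ell^3 .
\]
Extend $\pi$ by an independent standard normal $\chi_{\rm new}$. Under this log-concave law, $\xi_{\rm new}$ has mean at least $\ell R\ip{P_Wa}{\bar\omega}-2\ell^2\ge\beta_{\rm new}$, because $\|Sa\|\le2$. By Fact~\ref{f:lc}, the event $\xi_{\rm new}\le\beta_{\rm new}$ has probability at most $1-1/e$. So $G$ increases by at least $-\log(1-1/e)>1/3$.

\emph{Updating the weights.} Now $G\ge1/3$, and $\Delta=\eta\Delta_0$ with $\eta=1/(3G)\le1$. By~\eqref{eq:mean}, $\|\Delta\|_\Gamma^2\le2/(9G)\le1$. Averaging the inequalities in~\eqref{eq:two} with weights $1-\eta$ and $\eta$ gives $\varphi(x)+\ip\Delta x\ge\frac13-G$. Hence, for all $x$,
\begin{align*}
&U(\beta'+x)+\ip{\lambda+\Delta}{\beta'+x}+\tfrac12\|\lambda+\Delta\|_\Gamma^2\\
&\qquad=\varphi(x)+\ip\Delta x+(\alpha+G)+\ip\Delta\beta+\tfrac12\|\Delta\|_\Gamma^2
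\ \ge\ \alpha+\ip\Delta\beta+\tfrac13 .
\end{align*}
By~\eqref{eq:square}, this is~\eqref{eq:inv} for the new $\lambda$ and $\alpha$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}

There are at most $T$ cuts, and $\dim W\le k+T$. So each move makes $O(m)$ measurements, and the total is $O(mT)=O(\ell^9k^2)$. The bound on the queries is in Lemma~\ref{lem:cert}.

\paragraph{The fixed sketch is an embedding.}
Let $e_1,e_2,\dots$ be the Gram--Schmidt vectors of the answers. When $e_i$ is determined, the run has depended on $S$ only through $Se_1,\dots,Se_{i-1}$. Hence the vectors $Se_i$ are independent $\mathcal N(0,I/m)$ vectors. Pad them to $T$ vectors with independent copies. By Fact~\ref{f:gauss}, except with probability $2e^{-m/32}$,
\begin{equation}\label{eq:embed}
\tfrac12\|x\|\le\|Sx\|\le2\|x\|\qquad\text{for all $x$ in the span of the answers.}
\end{equation}
Call a move \emph{good} if all answers up to and including that move are valid and~\eqref{eq:embed} holds on their span. This is decided before the sketch $S'$ of that move is drawn. The stopping rule is never triggered in a good move.

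\paragraph{A bounded potential.}
Let $\beta_s^*=b_s-\ip{a_s}{u^*}$ and
\[
\mathcal P=\big[\alpha-\ip\lambda{\beta^*}-2\ell\dim W\big]+\big[\ip\theta{u^*}-\psi_W(\theta)\big].
\]
Initially $\mathcal P\ge-2\ell k-k$. We claim that $\mathcal P\le1$ initially and after every good move. The second bracket is nonpositive because $u^*\in Q$. Validity gives $\beta_s^*\ge\ell^3$ for all $s$. By~\eqref{eq:inv} and the symmetry of $\xi$,
\[
e^{\ip\lambda{\beta^*}-\alpha}\ge\E\big[e^{\ip\lambda\xi}\mathbf 1_{\|\xi\|_\infty\le\ell^3}\big]\ge\Pr[\|\xi\|_\infty\le\ell^3].
\]
The last event contains the intersection of the two independent events
\[
\|P_W\omega\|\le\frac1{\ell R}\qquad\text{and}\qquad\max_s|\ell^2\ip{Sa_s}\zeta+\chi_s|\le\ell^3-1 .
\]
The first has probability at least $(c/(\ell R\sqrt d))^{\dim W}\ge e^{-2\ell\dim W}$. The second involves at most $T$ Gaussians of variance at most $4\ell^4+1$. It has probability at least $1-2Te^{-\ell^2/10}\ge1/2$. So the first bracket is at most $\log2$, which proves the claim.

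\paragraph{Every good move makes progress.}
A move that enlarges $W$ raises $\mathcal P$ by at least $\ell^2-2\ell\ge1$. Appending a cut leaves $\mathcal P$ unchanged.

Consider the update in a good move, and let $\bar v=-\sum_s\Delta_sa_s$, so that $v=P_{W^\perp}\bar v$. By Lemma~\ref{lem:cert},
\[
\ell^4\|S\bar v\|^2+\ell^2R^2\|P_W\bar v\|^2\le\|\Delta\|_\Gamma^2\le1 .
\]
Thus $\|P_W\bar v\|\le1/(\ell R)$, and $\|v\|\le2\ell^{-2}$ by~\eqref{eq:embed}. Since $\ip\Delta{\beta-\beta^*}=\ip{\bar v}{u-u^*}$, the potential changes by
\[
\tfrac13+\ip{\bar v}{u-u^*}+\ip{\hat v}{u^*}-\psi_W(\theta+\hat v)+\psi_W(\theta).
\]
By Lemma~\ref{lem:heavy}, the expectation of this change over $S'$ is at least
\[
\tfrac13+\ip{P_W\bar v}{u-u^*}-C\ell^3\|v\|^2\ge\tfrac13-C/\ell\ge\tfrac14 .
\]

The good moves form an initial segment of the run. Let $T_0\le T$ be their number. Summing the expected changes gives $\E T_0/4\le1+2\ell k+k\le4\ell k$. Hence $\Pr[T_0=T]\le16\ell^{-3}$. If all answers are valid and~\eqref{eq:embed} holds, then $T_0=T$. So all answers are valid with probability at most $16\ell^{-3}+2e^{-m/32}\le\ell^{-2}$.\qed

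\subsection{Progress in one stage}

\begin{lemma}\label{lem:stage}
Let $f$ be convex and $1$-smooth, and let $x^\circ\in K'$ satisfy $f(x^\circ)\le f^*+1/2$. Start Algorithm~\ref{alg:stage} from $y$ with $f(y)\le f^*+1$ and $\|y\|\le e^{O(\ell)}$. With probability at least $1-2\ell^{-2}$, it returns $y$ with $f(y)\le f^*+0.9$, using $\widetilde O(\sqrt B)$ rounds of $\widetilde O(\sqrt B)$ measurements.
\end{lemma}

\begin{proof}
Suppose first that every norm estimate is correct within a factor of $2$.

\emph{Cost.} A line search never increases $f$. A step on block $i$ costs $n_i$ measurements and decreases $f$ by at least $\|P_ig\|^2/2\ge n_i/(2B)$. So the block steps cost at most $2B$ in total. There are at most $\sqrt B$ of them, because $n_i>2\sqrt B$. They fit into $O(\sqrt B)$ rounds of size $O(\sqrt B)$.

There are at most $T+\sqrt B$ passes through the loop. Each target satisfies $\|x\|\le2\ell D\sqrt B$, and each gradient $g$ satisfies $\|g\|^2\le2(f(y)-f^*)\le2$. So all points have norm $e^{O(\ell)}$, and each bisection takes $O(\ell)$ measurements. Each move of \texttt{SketchCUT} adds $O(1)$ rounds of size $O(m)$. This gives the stated cost.

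\emph{Progress.} Whenever an answer is given, $\|P_ig\|^2\le4\mu_i^2$ for every block. Thus $\|a\|\le2\sqrt{J+1}/\ell\le1$. The preceding line search ensures $\ip g{x-y}\ge-0.1$. If $f(y)>f^*+0.9$ at that moment, convexity gives
\[
\ip g{x-x^\circ}\ge f(y)-f(x^\circ)-0.1\ge0.3 .
\]
For the target $u^*=10\ell^4Mx^\circ\in Q$, this means that
\[
\ip a{z-u^*}=10\ell^3\ip g{x-x^\circ}\ge3\ell^3 .
\]
Since $f(y)$ never increases, a final gap above $0.9$ implies that every answer satisfied~\eqref{eq:valid}.

\emph{Probability.} Each estimate is wrong with probability at most $2e^{-c\ell^2}$, and at most $e^{O(\ell)}$ estimates are made up to the first wrong one. So some estimate is wrong with probability at most $\ell^{-2}$. For the analysis, let the oracle answer $0$ from that point on. Lemma~\ref{lem:cut} bounds the probability that all answers are valid by $\ell^{-2}$. A union bound finishes the proof.
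\end{proof}

\section{Results for the Lower Bound}

\begin{lemma}[Entropy]\label{lem:fano}
$H(4)\le C\ell\,(1+\Cost(K,1))$.
\end{lemma}

\begin{proof}
Let $x_0$ be uniform on a maximal subset of $K$ with pairwise distances above $4$. This subset has at least $2^{H(4)}$ points. Put $\eta=1/(10\sqrt d)$ and
\[
f(x)=\tfrac12\|x\|^2-\ip{x_0+\eta Z}x .
\]
With probability at least $24/25$ we have $\|\eta Z\|\le1/2$. In that case $f$ satisfies both assumptions, and a correct output is within $\sqrt2+1/2<2$ of $x_0$. So the protocol identifies $x_0$ with probability above $1/2$.

Each measurement is affine in $x_0+\eta Z$. After orthonormalizing against the earlier ones, it returns $\ip e{x_0}$ plus fresh $\mathcal N(0,\eta^2)$ noise, for a unit vector $e$. It therefore carries at most $\frac12\log_2(1+D^2/\eta^2)\le C\ell$ bits about $x_0$. Fano's inequality completes the proof.
\end{proof}

For integers $2\le\nu\le n$, let $N=n+1+2\nu$ and $A=\frac12XX^\top$, where $X$ is an $n\times N$ standard Gaussian matrix. The law of $A$ is the case $\Theta=I$ of the Wishart densities
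\[
\pi_\Theta(A)=c_{n,N}\det(\Theta)^{N/2}\det(A)^\nu e^{-\ip\Theta A}\mathbf 1_{A\succ0},\qquad\Theta\succ0 .
\]
The mean of $\pi_\Theta$ is $\frac N2\Theta^{-1}$. In the Frobenius inner product, $A$ has covariance $\frac N2$ times the identity. For a unit vector $b$, the standard inverse Wishart formulas (see~\cite{vonrosen}) give
\begin{equation}\label{eq:moments}
\E A^{-1}=\frac I\nu,\qquad
\E\|A^{-1}b\|^2=\frac{4(N-1)}{(2\nu+1)(2\nu)(2\nu-2)}\le\frac{Cn}{\nu^3},\qquad
\frac2{b^\top A^{-1}b}\sim\chi^2_{2\nu+2}.
\end{equation}

\begin{lemma}[Posterior inverse; compare~\cite{dorn}]\label{lem:wishart}
Suppose that a deterministic procedure makes $1\le t<n(n+1)/2$ adaptive linear measurements of $A$. Let $\E_t$ denote expectation given the answers, and let $Y=\nu\,\E_tA^{-1}$. Then
\[
\E\|Y\|_{\rm op}\le2+\frac{Ct\log n}n .
\]
\end{lemma}

\begin{proof}
We may assume that the measurement matrices are symmetric and orthonormal. Fix the answers. Let $\mathcal M$ be the span of the measurement matrices, and let $y=P_{\mathcal M}A$. By induction on the measurements and Fubini's theorem, the conditional law of $A$ is proportional to $\pi_I$ on the affine space $y+\mathcal M^\perp$. For this fixed $\mathcal M$, let $p_\Theta$ be the marginal density of $\pi_\Theta$ on $\mathcal M$.

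Since $\nu\ge2$, the density $\pi_I$ is $C^1$ on the space of symmetric matrices and decays exponentially. Its logarithmic gradient is $\nu A^{-1}-I$. We may therefore integrate by parts on $y+\mathcal M^\perp$ and differentiate under the integral sign. Constant vector fields in $\mathcal M^\perp$ give $Y-I\in\mathcal M$. Differentiating along $\mathcal M$ gives $\nabla\log p_I(y)=Y-I$. The vector field $A-y$ gives $\E_t\ip{\nu A^{-1}-I}{A-y}=t-n(n+1)/2$, that is,
\[
\ip{Y-I}y=\tfrac12Nn-\E_t\tr A-t .
\]
In particular, $\E\ip{Y-I}y=-t$.

Because $Y-I\in\mathcal M$, for all $y'\in\mathcal M$ we have
\[
p_Y(y')=\det(Y)^{N/2}e^{-\ip{Y-I}{y'}}p_I(y') .
\]
This density is log-concave and its gradient vanishes at $y$. So $y$ is its mode, and
\begin{equation}\label{eq:logdet}
\tfrac N2\log\det Y=\log\max p_Y-\log p_I(y)+\ip{Y-I}y .
\end{equation}
By Markov's inequality, $p_Y$ gives mass at least $1/2$ to the ball of radius $N\tr Y^{-1}$. Hence $\max p_Y\ge\frac12(2N\tr Y^{-1})^{-t}$. Operator convexity of the inverse gives $Y^{-1}\preceq\E_tA/\nu$. By Jensen's inequality, $\E\log\max p_Y\ge-Ct\log n$. Fact~\ref{f:lc} gives $\log p_I(y)\le Ct\log n$.

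Taking expectations in~\eqref{eq:logdet} and using $\E Y=I$, we obtain
\[
\E[\tr Y-n-\log\det Y]\le Ct\log n/n .
\]
Each eigenvalue $s$ of $Y$ contributes $s-1-\log s\ge\max\{0,s/2-1\}$ to the bracket. The claim follows.
\end{proof}

\begin{lemma}[A ball in a projection]\label{lem:ball}
There is an absolute constant $C_0$ such that, if $r=r_n(K)$ and $\min\{n,r\}\ge C_0$, then
\[
\Cost(K,1)\ge c\,n\min\{n,r\}/\log n .
\]
\end{lemma}

\begin{proof}
Let $E\cong\R^n$ attain $r_n(K)$, and let $b\in E$ be a unit vector. With $\nu$ to be chosen, put
\[
f(x)=\frac1{C_2n}\Big(\tfrac12\ip{P_Ex}{AP_Ex}-s\ip bx\Big),\qquad s^2=c_2r^2\nu^3/n .
\]
By Fact~\ref{f:gauss}, \eqref{eq:moments} and Markov's inequality, we can fix absolute constants so that, with probability at least $0.97$,
\[
\|A\|_{\rm op}\le C_2n,\qquad\|sA^{-1}b\|\le r,\qquad b^\top A^{-1}b\ge c/\nu .
\]
On this event $f$ is $1$-smooth and has a minimizer in $K$.

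Fix the randomness of a protocol of cost at most $t$, where $1\le t<n(n+1)/2$. Its measurements are affine in $A$. Let $e\in E$ be a unit vector, determined by the answers, whose span contains $P_E\hat x$. Lemma~\ref{lem:wishart} gives $\E[e^\top A^{-1}e]\le q/\nu$, where $q=2+Ct\log n/n$. Minimizing $f$ along $e$ shows that
\begin{equation}\label{eq:gap}
f(\hat x)-f^*\ge\frac{s^2}{2C_2n}\Big(b^\top A^{-1}b-\frac{\ip be^2}{e^\top Ae}\Big).
\end{equation}
For $\eta>0$, two applications of Cauchy--Schwarz give
\begin{equation}\label{eq:cs}
\frac{\ip be^2}{e^\top Ae}\le b^\top(A+\eta I)^{-1}b\,\big(1+\eta\,e^\top A^{-1}e\big).
\end{equation}
To bound the first factor, let $\mathcal G=(XX^\top+2\eta I)^{-1}$. Then $\tr(\mathcal GXX^\top)=n-2\eta\tr\mathcal G$, and Gaussian integration by parts gives
\[
n\ge\E\tr(\mathcal GXX^\top)=\E\big[N\tr\mathcal G-\tr\mathcal G\,\tr(\mathcal GXX^\top)-\tr(\mathcal G^2XX^\top)\big]\ge2\eta\,\E(\tr\mathcal G)^2 .
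\]
By rotation invariance, $\E\,b^\top(A+\eta I)^{-1}b\le C/\sqrt{n\eta}$. Take $\eta=\nu/q$ and apply Markov's inequality to both factors in~\eqref{eq:cs}. With probability at least $0.98$, their product is at most $C\sqrt{q/(n\nu)}$.

Consequently there are absolute constants $c_3,c_4>0$ with the following property. If $q\le c_3n/\nu$, then with probability at least $0.95$ the function $f$ satisfies both assumptions and, by~\eqref{eq:gap},
\[
f(\hat x)-f^*\ge c_4^2r^2\nu^2/n^2 .
\]
Choose $\nu=\max\{2,\lceil2n/(c_4r)\rceil\}$. Then this gap exceeds $1$, and $n/\nu\ge c\min\{n,r\}$. For large $C_0$ we also have $\nu\le n$ and $c_3n/\nu\ge4$. So $q\le c_3n/\nu$ whenever $t\le cn^2/(\nu\log n)$. Averaging over the randomness of the protocol shows that no protocol of such cost is correct.
\end{proof}

\section{Proof of Main Theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:upper}}

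\paragraph{The budget.}
Let $B=\Phi(K,1/4)$. Since $H$ takes no value in $(0,1)$, we have $H(1/4)\le B$. Suppose that $r=r_n(K)>B/n$ for some $\sqrt B<n\le B$. Then $r>1$, and comparing volumes in the projection gives $H(r/2)\ge n$. So $\Phi(K,1/4)>n\min\{n,2r\}>B$, a contradiction. Hence $B$ is a budget at scale $1/4$.

\paragraph{The stages.}
The inequality $\|\nabla f\|^2\le2(f-f^*)$ shows that $\sqrt{f-f^*}$ is $2^{-1/2}$-Lipschitz. By Assumption~\ref{as:class}, some $x^\circ\in K'$ satisfies
\[
f(x^\circ)-f^*\le\Big(\frac12+\frac1{4\sqrt2}\Big)^2\le\frac12 .
\]
Likewise $f(0)-f^*\le2D^2$. For $s\ge1$, the function $x\mapsto f(sx)/s^2$ is convex and $1$-smooth, and its gap at $x^\circ/s\in K'$ is at most $1/2$. By Lemma~\ref{lem:stage}, the stage with parameter $s$ turns a gap of at most $s^2$ into a gap of at most $0.9s^2\le0.95s^2$.

The bounds on targets and block steps in that lemma keep all iterates within norm $e^{O(\ell)}$ throughout the run. There are at most $\ell$ stages. With probability at least $1-2/\ell\ge0.9$, all of them succeed, the final gap is below $1$, and the cost is as stated.

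\paragraph{Finite precision.}
Every measurement is a linear form in the list of gradients evaluated so far. Add an independent $\mathcal N(0,\eta^2I)$ vector to each of these gradients, where $\eta=e^{-C\ell}$ and $C$ is large. With probability at least $0.99$, all these perturbations have norm at most $\sqrt\eta$.

There are $e^{O(\ell)}$ steps, and all points have norm $e^{O(\ell)}$. So the perturbations change each inequality in the proof of Lemma~\ref{lem:stage} by at most $\eta^{1/4}$, even after summing over a stage. That proof has room for such changes. It needs margin $0.2$ where it obtains $0.3$, and $\|g\|^2\le4$ where it obtains $2$. The next stage needs gap $0.95$ where it obtains $0.9$. Each block step still gains $n_i/(3B)$, and each bisection still ends after $O(\ell)$ steps. Lemma~\ref{lem:cut} applies unchanged.

Now orthonormalize each linear form against the earlier ones. Each nonredundant answer is then a measurement $\mathcal L(f)$ of magnitude $e^{O(\ell)}$, plus fresh $\mathcal N(0,\eta^2)$ noise. The devices simulate it by computing $\mathcal L(f)$ to accuracy $\eta^2$ and adding shared noise. This changes the law of the run by at most $\eta$ in total variation per measurement.

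To reach this accuracy, device $j$ rounds $q_j\mathcal L(F_j)$ to a multiple of $\eta^2/p$ and sends the resulting integer modulo $2^b$, where $b=O(\ell+\log p)$. The sum modulo $2^b$ determines the true sum, however large the local values are.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $B=C_3\ell\,(1+\Cost(K,1))$ for a large absolute constant $C_3\ge C_0^2$. We claim that $B$ is a budget at scale $4$. Lemma~\ref{lem:fano} gives $H(4)\le B$. Suppose that $r_n(K)>C_0B/n$ for some $\sqrt B<n\le B$. Then $\min\{n,r_n(K)\}\ge C_0$ and $n\min\{n,r_n(K)\}>B$. Lemma~\ref{lem:ball} gives $\Cost(K,1)\ge cB/\ell$, which is false for large $C_3$. This proves the claim.

Apply Lemma~\ref{lem:blocks}. Fix $\delta\ge8$, and put $\kappa=\max\{\sqrt B,B/\delta\}\le B$. Let $W$ be the sum of $V_0$ and the blocks with $n_i\le\kappa$. Then
\[
\dim W\le4\kappa,\qquad w(P_{W^\perp}K')\le C\ell^3B/\sqrt\kappa .
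\]
Cover $P_WK'$ at scale $\delta/4$ by the volume bound, and cover $P_{W^\perp}K'$ at scale $\delta/4$ by Fact~\ref{f:convex}(b). Since $K\subset K'+4\B$, the sums of the centers cover $K$ at scale $\delta$. Therefore
\[
H(\delta)\le C\ell\kappa+\frac{C\ell^6B^2}{\kappa\delta^2}\le C\ell^6\max\{\sqrt B,B/\delta\}.
\]
If the maximum is $\sqrt B$, then $H(\delta)^2\le C\ell^{12}B$. Otherwise $\delta H(\delta)\le C\ell^6B$. Taking the supremum over $\delta\ge8$ gives
\[
\Phi(K,8)\le C\ell^{12}B\le C\ell^{13}\,(1+\Cost(K,1)).
\]
Lemmas~\ref{lem:fano} and~\ref{lem:ball} use only quadratic objectives and allow exact real answers, so the theorem follows.\qed

\end{document}
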